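\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{res}[theorem]{Main result}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Wh}{\mathscr{W}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title[Exponential tilts of a known weight and white noise]{Density estimation and Gaussian white noise for exponential tilts of a known weight: the limits of equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
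Mariucci compared a sample from a density $fg$ with Gaussian white noise when $g$ is known and $f$ is regular and bounded away from zero and infinity. We study how far these bounds on $f$ can be dropped when $f$ ranges over a regular exponential family of dimension $d$. On the whole natural parameter space the two experiments are never asymptotically equivalent. The sample reproduces the white noise asymptotically if and only if the cumulant function is self-concordant, which amounts to finiteness of the largest kurtosis $K$ in the family. Up to absolute constants, this deficiency lies between $1\wedge\sqrt{(d^2+K)/n}$ and $d\sqrt{K/n}$. For the linear tilts of any log-concave weight it has exact order $1\wedge d/\sqrt n$. For a fixed family with $K<\infty$ we find the Le Cam distance on every subset of the parameter space, up to $O(\ln n/\sqrt n)$: it passes from $0$ to $1$, with a Gaussian profile, when the Hellinger entropy crosses $2n$. For truncated Gamma densities of fixed shape and rate at most $\theta_n$, the transition is at $\ln\ln\theta_n=2n$.
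\end{abstract}
\maketitle

\section{Introduction}
An asymptotic equivalence theorem allows one to solve a problem in a Gaussian model and to carry the solution back, uniformly in the parameter. It is therefore important to know how large the parameter space may be. The notions from Le Cam's theory that we use are recalled in the Appendix.

Nussbaum \cite{N96} proved that density estimation on $[0,1]$ is asymptotically equivalent to Gaussian white noise for smooth densities bounded away from zero. Building on Carter \cite{C02}, Mariucci \cite{M15} treated densities $fg$ on an interval $I$, where the weight $g$ is known and may vanish, jump or be unbounded. The Gaussian model is then
\begin{equation}\label{eq:wn}
dy_t=\sqrt{f(t)g(t)}\,dt+\frac{dW_t}{2\sqrt n},\qquad t\in I.
\end{equation}
The unknown factor has to satisfy $0<\kappa\le f\le M$, which is assumption (H1) of \cite{M15}. The example proposed in \cite[Section 3.1]{M15} is the truncated Gamma family
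\begin{equation}\label{eq:gamma}
g(x)=x^{a-1},\qquad f_\theta(x)\propto e^{-\theta x},\qquad x\in(0,L],\quad\theta>0,
\end{equation}
where we write $a$ for the shape and keep it fixed. No pair $\kappa,M$ serves for all $\theta>0$. This raises the question of what is left of the equivalence when $f$ is an exponential tilt and (H1) is removed.

We study this question for general weights and in any dimension. Let $I$ be a Borel subset of a Euclidean space, let $\nu_0(dx)=g(x)dx$ on $I$, and let $T:I\to\R^d$ be measurable. Put
$$\Lambda(\theta)=\ln\int e^{\theta\cdot T}d\nu_0,\qquad \Theta=\{\theta:\Lambda(\theta)<\infty\},\qquad f_\theta=e^{\theta\cdot T-\Lambda(\theta)},\qquad P_\theta=f_\theta\nu_0.$$
For $A\subset\Theta$, let $\mo_n(A)$ be the experiment $\{P_\theta^{\otimes n}:\theta\in A\}$. Let $\Wh_n(A)$ be the experiment in which one observes
$$Y(\phi)=\langle\mu_\theta,\phi\rangle+W(\phi),\quad\phi\in L_2(\nu_0),\qquad \mu_\theta=2\sqrt{nf_\theta},\quad\theta\in A,$$
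where $W$ is an isonormal Gaussian process. When $I$ is an interval this is equivalent to \eqref{eq:wn}. We omit $A$ when $A=\Theta$. The deficiency $\delta(\mo_n,\Wh_n)$ is the error with which the sample can reproduce the white noise, and $\Delta$ is the Le Cam distance. Precise forms of the next statement are given in Theorems \ref{teo1} and \ref{teo2}.

\begin{res}
Consider a minimal exponential family with $\Theta$ open. Let $K$ be the supremum of the kurtosis of $v\cdot T$ under $P_\theta$, over $v\ne0$ and $\theta\in\Theta$. Then, with absolute constants,
$$c\min\Big\{1,\sqrt{\frac{d^2+K}{n}}\Big\}\le\delta(\mo_n,\Wh_n)\le Cd\sqrt{\frac Kn}.$$
If the family is fixed and $K<\infty$, then, uniformly over nonempty $A\subset\Theta$,
$$\Delta\big(\mo_n(A),\Wh_n(A)\big)=\Phi\Big(\frac{\ln N_n(A)-2n}{2\sqrt n}\Big)+O\Big(\frac{\ln n}{\sqrt n}\Big).$$
Here $\Phi$ is the standard normal distribution function and $N_n(A)$ is the Hellinger packing number of $A$ at scale $n^{-1/2}$.
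\end{res}

Two different obstructions are at work. The first is local. The likelihood of an exponential family, multiplied by $e^{n\Lambda}$, is log-convex in $\theta$, and Markov kernels preserve this property. The white noise likelihood violates it, by an amount that we show to be governed by a fourth moment. The second obstruction is global. All signals $\mu_\theta$ have energy $4n$, so the white noise can tell apart only about $e^{2n}$ of them, whereas a sample has no such limit. On the whole of $\Theta$, one of the two always prevents equivalence. For the family \eqref{eq:gamma} with all $\theta>0$, the distance equals $1$ for every $n$.

Section \ref{sec:par} introduces the quantities that enter the bounds. The results are stated and compared with earlier work in Section \ref{sec:main}, and proved in Section \ref{sec:proofs}.

\section{The parameter space}\label{sec:par}
We always assume that the family is minimal and regular:
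\begin{enumerate}[(E1)]
\item no nonzero linear combination of the coordinates of $T$ is $\nu_0$-a.e.\ constant;
\item $\Theta$ is nonempty and open.
\end{enumerate}
Condition (E2) holds, for instance, when $g$ is integrable and $T$ is bounded. By Fatou's lemma it implies that $\Lambda$ tends to infinity at each boundary point of $\Theta$.

Write $\Sigma_\theta=\nabla^2\Lambda(\theta)$, $|h|_\theta^2=h^\top\Sigma_\theta h$ and $Z_\theta=\Sigma_\theta^{-1/2}(T-\nabla\Lambda(\theta))$. Define
$$S=\sup_{\theta\in\Theta,\,|v|=1}\big|\E_\theta(v\cdot Z_\theta)^3\big|,\qquad K=\sup_{\theta\in\Theta,\,|v|=1}\E_\theta(v\cdot Z_\theta)^4,$$
$$B_\theta=\E_\theta|Z_\theta|^4,\qquad B=\sup_{\theta\in\Theta}B_\theta.$$
The number $B_\theta$ is Mardia's multivariate kurtosis \cite{Mar70}. The inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{eq:BK}
S^2\le K,\qquad \max\{d^2,K\}\le B\le d^2K.
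\end{equation}
We call $\Lambda$ \emph{self-concordant} if $S<\infty$. This means that $|\Lambda'''|\le S(\Lambda'')^{3/2}$ along every line, which is the condition of Nesterov and Nemirovskii \cite{NN94} with an arbitrary constant. We shall see that $K\le C(1+S^2)$, so $S$, $K$ and $B$ are finite together.

We equip $\Theta$ with the Hellinger distance $H(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_{L_2(\nu_0)}$. One has
$$H^2=2(1-e^{-J}),\qquad J(\theta,\theta')=\frac{\Lambda(\theta)+\Lambda(\theta')}2-\Lambda\Big(\frac{\theta+\theta'}2\Big).$$
Balls are closed balls for $H$. A set is \emph{$s$-separated} if its points are at mutual distances greater than $s$. We let $N_n(A)\in[1,\infty]$ be the supremum of the cardinalities of the $n^{-1/2}$-separated subsets of $A$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. We put $\eps_n=d\sqrt{K/n}$.

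\section{Main results and discussion}\label{sec:main}
\begin{theorem}\label{teo1}
Under (E1) and (E2), for every $n\ge1$,
$$c\min\Big\{1,\sqrt{\frac Bn}\Big\}\le\delta(\mo_n,\Wh_n)\le C\eps_n.$$
The lower bound has a local form, with an absolute constant $c_*\in(0,1)$. If $\theta_0\in\Theta$, if $B\le c_*\sqrt{nB_{\theta_0}}$, and if $A$ contains $\{\theta\in\Theta:|\theta-\theta_0|_{\theta_0}\le n^{-1/4}\}$, then
\begin{equation}\label{eq:local}
\delta\big(\mo_n(A),\Wh_n(A)\big)\ge c_*\sqrt{B_{\theta_0}/n}.
\end{equation}
\end{theorem}

\begin{theorem}\label{teo2}
Assume (E1), (E2) and $K<\infty$. Let $A\subset\Theta$ be nonempty and write $\Delta_n(A)=\Delta(\mo_n(A),\Wh_n(A))$.
\begin{enumerate}[(i)]
\item For $n\ge2$, with $\Phi(\infty)=1$,
$$\Big|\Delta_n(A)-\Phi\Big(\frac{\ln N_n(A)-2n}{2\sqrt n}\Big)\Big|\le C\eps_n\ln n.$$
\item If $\ln N_n(A)\le n$, then $\Delta_n(A)\le C\eps_n$.
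\item If $A$ is not totally bounded for $H$, then $\delta(\Wh_n(A),\mo_n(A))=1$ for every $n$. This applies to $A=\Theta$.
\end{enumerate}
\end{theorem}

For a fixed family there is thus no intermediate rate on the whole parameter space.

\begin{corollary}\label{cor:dich}
Fix a family satisfying (E1) and (E2). If $\Lambda$ is self-concordant, then $\delta(\mo_n,\Wh_n)$ has exact order $n^{-1/2}$, while $\delta(\Wh_n,\mo_n)=1$ for all $n$. Otherwise $\delta(\mo_n,\Wh_n)\ge c$ for all $n$.
\end{corollary}

The next statement shows that the dependence on the dimension is sharp.

\begin{corollary}\label{cor:dim}
Let $I=\R^d$ and $T(x)=x$.
\begin{enumerate}[(i)]
\item For every log-concave probability density $g$ and all $d,n$,
$$\delta(\mo_n,\Wh_n)\asymp\min\{1,d/\sqrt n\}.$$
If moreover $d\le c\sqrt n$, $\ln N_n(A)\le n$, and $A$ contains $\{\theta\in\Theta:|\theta-\theta_0|_{\theta_0}\le n^{-1/4}\}$ for some $\theta_0\in\Theta$, then $\Delta_n(A)\asymp d/\sqrt n$.
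\item For all $d\ge1$ and $k\ge1$ there is a weight $g$ with $K\asymp k$ such that $\delta(\mo_n,\Wh_n)\asymp\min\{1,\eps_n\}$ for all $n$.
\end{enumerate}
\end{corollary}

On a compact interval, and under a doubling assumption, self-concordance can be read off from the weight.

\begin{corollary}\label{cor:weights}
Let $I=[0,L]$ and let $g$ be integrable and not a.e.\ zero.
\begin{enumerate}[(i)]
\item Let $T(x)=-x$, $V_0(s)=\nu_0([0,s])$ and $V_1(s)=\nu_0([L-s,L])$. Suppose that $0<V_i(2s)\le DV_i(s)$ for some $D$, all $s>0$ and $i=0,1$. Then $\delta(\mo_n,\Wh_n)\to0$ if and only if there is $\lambda>1$ such that $V_i(\lambda s)\ge2V_i(s)$ for all small $s$ and $i=0,1$.
\item Let $T(x)=(x,x^2,\dots,x^d)$ with $d\ge2$. Then $\delta(\mo_n,\Wh_n)\ge c$ for every $n$, whatever the weight.
\end{enumerate}
\end{corollary}

The condition in (i) holds for $g(x)=x^{a-1}$ with any $a>0$. It fails for $g(x)=1/(x\ln^2x)$ on $(0,1/2]$. We can now settle the example from the Introduction.

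\begin{corollary}\label{cor:gamma}
Fix $a,L>0$ in \eqref{eq:gamma}. Uniformly in $\theta_n\ge3$,
$$\Delta_n\big((0,\theta_n]\big)=\Phi\Big(\frac{\ln\ln\theta_n-2n}{2\sqrt n}\Big)+O\Big(\frac{\ln n}{\sqrt n}\Big).$$
Hence asymptotic equivalence holds if and only if $(2n-\ln\ln\theta_n)/\sqrt n\to\infty$. The distance has exact order $n^{-1/2}$ when $\ln\ln\theta_n\le n/2$, and $\Delta_n((0,\infty))=1$ for every $n$. The constants depend on $a$ and $L$.
\end{corollary}

\subsection{Existing literature and discussion}
The results closest to ours are the following.
\begin{itemize}
\item \emph{Densities with a known factor}, \cite{M15}.

Under (H1), Mariucci bounds the Le Cam distance by an interpolation error on $m$ cells plus $m\ln m/\sqrt n$. The last term comes from Carter's comparison of multinomial and normal experiments \cite{C02}. Corollary \ref{cor:gamma} shows that the Gamma example cannot be taken with all $\theta>0$, as it is written there. This does not contradict the theorem of \cite{M15}, since (H1) fails. The corollary also shows that (H1) is far from necessary: $\sup f_\theta$ may grow doubly exponentially with $n$.

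\item \emph{Gaussian approximation of parametric models}, \cite{LC85,Mam86,Mam87}.

Le Cam \cite{LC85} gives sufficient conditions for a global Gaussian approximation, among them a bound on the Hellinger metric dimension. See \cite[Proposition 1]{RS19} for an application. Mammen \cite{Mam86,Mam87} studies the accuracy of Gaussian approximations to exponential families of fixed dimension, on compact or shrinking parameter sets. We do not claim the order $n^{-1/2}$ in that setting as new. What is added here is a necessary and sufficient condition on the whole parameter space, bounds from both sides with absolute constants, and the distance on arbitrary subsets. The condition $d^2=o(n)$ is familiar from Portnoy's work on maximum likelihood \cite{P88}. By Theorem \ref{teo1} it is necessary for $\delta(\mo_n,\Wh_n)\to0$ along every sequence of regular families.

\item \emph{Small densities in H\"older classes}, \cite{RS18,RS19}.

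Ray and Schmidt-Hieber find the order of the distance for smoothness in $(1/2,1]$ and densities above a threshold depending on $n$. They prove nonequivalence for classes containing smaller densities. Their lower bounds use perturbations supported on short intervals, which an exponential family need not contain. Ours rests on log-convexity and needs no product structure.
\end{itemize}

Several tools are borrowed. The comparison of Hessians in Lemma \ref{lem:sc} is the standard one for self-concordant functions \cite{NN94}. That log-concavity makes $\Lambda$ self-concordant underlies the entropic barrier of Bubeck and Eldan \cite{BE19}. The passage from local to global kernels through two half samples follows \cite{N96}. Lemma \ref{lem:rot} adapts to experiments the combination of Gaussian interpolation and exchangeable pairs used for Wasserstein distances by Bonis \cite{B20} and by Fang and Koike \cite{FK23}. The threshold $2n$ and the Gaussian profile are those of signalling with bounded energy over a Gaussian channel, and Fact \ref{fact:conv} is the usual converse for that problem; see \cite{PPV11}.

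Two restrictions should be kept in mind. The bounds of Theorem \ref{teo1} match when $d$ is bounded, when $K$ is bounded, and in the worst case over weights. We do not determine the order for every individual family when both $d$ and $K$ are large. Also, Theorem \ref{teo2} says nothing about subsets of a family with $K=\infty$.

\section{Proofs}\label{sec:proofs}
To \emph{normalize at $\theta_0$} means to replace $\nu_0$ by $P_{\theta_0}$, $T$ by $Z=Z_{\theta_0}$, and $\theta$ by $h=\Sigma_{\theta_0}^{1/2}(\theta-\theta_0)$. Up to equivalence this leaves the experiments unchanged, and it preserves $S$, $K$, $B$ and $H$. Afterwards $\Lambda(0)=0$, $\nabla\Lambda(0)=0$, $\Sigma_0=\Id$ and $\Lambda\ge0$.

\subsection{Proof of the upper bound in Theorem \ref{teo1}}
We may assume $K<\infty$, and we put $R=\sqrt K\ge1$. There are four steps.

\medskip
Step 1. We first describe the local geometry of the family.

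\begin{lemma}\label{lem:sc}
Let $\theta,\theta'\in\Theta$.
\begin{enumerate}[(i)]
\item If $|h|_\theta\le1/R$, then $\theta+h\in\Theta$ and $e^{-2R|h|_\theta}\Sigma_\theta\le\Sigma_{\theta+h}\le e^{2R|h|_\theta}\Sigma_\theta$.
\item After normalizing at $\theta$, for $|h|\le1/(2R)$,
$$\big\|2(\sqrt{f_h}-1)-h\cdot Z\big\|_{L_2(P_0)}\le CR|h|^2.$$
\item $H(\theta,\theta')\wedge R^{-1}\asymp|\theta'-\theta|_\theta\wedge R^{-1}$.
\end{enumerate}
Moreover $K\le C(1+S^2)$, whether or not $K$ is assumed finite.
\end{lemma}

\begin{proof}
Normalize at $\theta$. For $h\ne0$ let $\sigma(t)=|h|_{th}$. As long as $th\in\Theta$,
\begin{equation}\label{eq:lip}
|(1/\sigma)'(t)|\le S/2\le R/2.
\end{equation}
If $|h|\le1/R$, this gives $\sigma(t)\le2|h|$ for $0\le t\le1$. So $\Lambda$ stays bounded along the segment, which therefore does not leave $\Theta$, and $\Lambda(h)\le2|h|^2$. By Cauchy--Schwarz, $|\frac d{dt}|v|_{th}^2|\le R\sigma(t)|v|^2_{th}$ for every $v$. This proves (i).

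For $|v|=1$ we get $\E_0\cosh(v\cdot Z/R)-1\le e^{2/R^2}-1\le C/R^2$. Since $y^4e^{|y|/2}\le C(\cosh y-1)$,
\begin{equation}\label{eq:four}
\E_0\big[(v\cdot Z)^4e^{|v\cdot Z|/(2R)}\big]\le CR^2.
\end{equation}
The derivation of \eqref{eq:four} used only \eqref{eq:lip} and $R\ge1$. It is thus valid with $1\vee S$ in place of $R$, which yields $K\le C(1+S^2)$.

With $x=h\cdot Z$, the function in (ii) is bounded by $\Lambda(h)+C(x^2+\Lambda(h)^2)e^{|x|/2}$. So (ii) follows from \eqref{eq:four}. Finally,
\begin{equation}\label{eq:J}
J(0,h)=\frac12\int_0^1\min\{t,1-t\}\,\sigma(t)^2dt,\qquad h\in\Theta.
\end{equation}
By (i), $J(0,h)\asymp|h|^2$ when $|h|\le1/R$. By convexity of $\Lambda$, the function $J(0,th)$ increases with $t\ge0$. These two facts give (iii).
\end{proof}

Fix $r=c_0/R$, with $c_0\le1$ so small that $H(\theta,\theta')\le2r$ implies $|\theta'-\theta|_\theta\le1/(2R)$. On a ball of radius $2r$, the distance $H$ is comparable to a Euclidean distance. Comparing volumes, for $0<s'\le s\le2r$,
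\begin{equation}\label{eq:vol}
\text{an $s'$-separated subset of a ball of radius $s$ has at most $(Cs/s')^d$ points.}
\end{equation}

\medskip
Step 2. Near a known point, we turn the sample into a Gaussian vector by a sequence of small rotations.

\begin{lemma}\label{lem:rot}
Normalize at $\theta_0$. For each $n$ there are Markov kernels, not depending on $h$, from $P_h^{\otimes n}$ to $\No(\sqrt nh,\Id)$ and back, whose errors in total variation are at most
$$C\big(\sqrt{dK}\,|h|+\sqrt{nK}\,|h|^2\big)+1/n\qquad\text{for all }|h|\le1/(2R).$$
\end{lemma}

\begin{proof}
Put $u=\sqrt nh$ and $M=dK$. Under $\PP$, let $Z_1,\dots,Z_n$ have the law of $Z$ under $P_0$ and let $G\sim\No(0,\Id)$, all independent. Set
$$X_\alpha=\frac{\cos\alpha}{\sqrt n}\sum_{i=1}^nZ_i+G\sin\alpha,\qquad0\le\alpha\le\pi/2.$$
Let $\PP^\alpha$ have density $p_\alpha\propto e^{u\cdot X_\alpha}$ with respect to $\PP$. Under $\PP^\alpha$ the variables are still independent, the $Z_i$ have the law of $Z$ under $P_{h\cos\alpha}$, and $G\sim\No(u\sin\alpha,\Id)$. So $X_0$ under $\PP^0$ is a sufficient statistic for the sample, and $X_{\pi/2}$ under $\PP^{\pi/2}$ has law $\No(u,\Id)$.

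Consider the kernel given by the conditional law of $X_\alpha$ given $X_\beta$ under $\PP$. It does not depend on $h$. As $p_\beta$ is a function of $X_\beta$, it maps the law of $X_\beta$ under $\PP^\beta$ to the law of $X_\alpha$ under $\PP^\beta$. The $L_1$ distance from the latter to the law of $X_\alpha$ under $\PP^\alpha$ is
$$\E\big|\E[p_\beta-p_\alpha\mid X_\alpha]\big|\le|\beta-\alpha|\,E(\alpha)+O(|\beta-\alpha|^2),$$
where, with a dot for the derivative in $\alpha$,
$$E(\alpha)=\E^\alpha\big|\E^\alpha[u\cdot(\dot X_\alpha-\E^\alpha\dot X_\alpha)\mid X_\alpha]\big|.$$
For fixed $n$ and $\theta_0$ the remainder is uniform, because $h\cos\alpha$ stays in a compact subset of $\Theta$. We shall prove that
\begin{equation}\label{eq:E}
E(\alpha)\le C|u|\Big(\sqrt{\frac Mn}+R|h|+\min\Big\{1,\frac M{n\alpha^2}\Big\}\Big),\qquad0<\alpha<\pi/2.
\end{equation}
The integral of the right side is at most $C|u|(\sqrt{M/n}+R|h|)$. Composing the kernels along a fine enough subdivision of $[0,\pi/2]$, in either direction, then proves the lemma.

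Fix $\alpha$ and work under $\PP^\alpha$. Let $\xi_i$ and $\tilde G$ be the centered versions of $Z_i$ and $G$, and let $\Sigma$ be the covariance of $\xi_i$. By Lemma \ref{lem:sc}, $\|\Sigma-\Id\|_{op}\le CR|h|\le C$. In particular $E(\alpha)\le C|u|$, also at the endpoints. With $\lambda=\cot\alpha/\sqrt n$ and $V=\tilde G+\lambda\sum_i\xi_i$,
$$E(\alpha)\le\E\Big|\E\Big[u\cdot\tilde G-\frac1{n\lambda}\sum_iu\cdot\xi_i\ \Big|\ V\Big]\Big|.$$
Take independent copies $\xi_i'$ and define
$$D_i=\xi_i'-\xi_i,\qquad\chi_i=\I\{\lambda|D_i|\le1\},\qquad e(x)=\exp(x\cdot\tilde G-|x|^2/2).$$
The law of $D_1$ is symmetric, and Cauchy--Schwarz gives
\begin{equation}\label{eq:D}
\E(v\cdot D_1)^2|D_1|^2\le CM|v|^2,\qquad v\in\R^d.
\end{equation}
Exchange $\xi_i$ with $\xi_i'$, and then shift $\tilde G$. For bounded $\phi$ this gives
$$\E[(u\cdot D_i)\chi_i\phi(V)]=-\E[(u\cdot D_i)\chi_i\phi(V+\lambda D_i)]=-\E[(u\cdot D_i)\chi_ie(\lambda D_i)\phi(V)].$$
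Therefore $\zeta_i=(u\cdot D_i)\{\chi_i(1+e(\lambda D_i))-2\}$ satisfies $\E[\zeta_i\mid V]=2\E[u\cdot\xi_i\mid V]$, and
$$E(\alpha)\le\Big\|u\cdot\tilde G-\frac1{2n\lambda}\sum_i\zeta_i\Big\|_2.$$
Given $\tilde G$, the $\zeta_i$ are i.i.d. By symmetry their conditional mean is $\bar\zeta=\E[(u\cdot D_1)\chi_1e(\lambda D_1)\mid\tilde G]$. Also
$$\E\zeta_1^2=\E(u\cdot D_1)^2\big\{\chi_1(e^{\lambda^2|D_1|^2}-1)+4(1-\chi_1)\big\}\le C\lambda^2M|u|^2.$$
Replacing each $\zeta_i$ by $\bar\zeta$ thus costs at most $C|u|\sqrt{M/n}$.

Let $b=\E[(u\cdot D_1)\chi_1D_1]$. From $1-\chi_1\le\lambda^2|D_1|^2$ and \eqref{eq:D} we get $|b-2\Sigma u|\le C\lambda^2M|u|$. Next, use $\E e(x)e(y)=e^{x\cdot y}$, the symmetry of $D_1$, and $|\sinh t-t|\le|t|^3$ for $|t|\le1$. With $D_1,D_2$ independent,
\begin{align*}
\E(\bar\zeta-\lambda b\cdot\tilde G)^2&=\E(u\cdot D_1)(u\cdot D_2)\chi_1\chi_2\big\{\sinh(\lambda^2D_1\cdot D_2)-\lambda^2D_1\cdot D_2\big\}\\
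&\le\lambda^6\,\E\big[|u\cdot D_1||D_2|\;|u\cdot D_2||D_1|\;(D_1\cdot D_2)^2\big]\\
&\le\lambda^6\,\E\big[(u\cdot D_1)^2|D_2|^2(D_1\cdot D_2)^2\big]\le C\lambda^6M^2|u|^2,
\end{align*}
by two applications of \eqref{eq:D}. Hence $\|u\cdot\tilde G-\bar\zeta/(2\lambda)\|_2\le C|u|(R|h|+\lambda^2M)$. Since $\lambda^2\le1/(n\alpha^2)$, this proves \eqref{eq:E}.
\end{proof}

\medskip
Step 3. We treat balls of radius $r$. From now on $\eps_n$ is below a small absolute constant, since otherwise there is nothing to prove. Put $n_1=\lceil\sqrt{ndK}\rceil\le n/4$.

We need an estimator in each model. For a sample of size $k$, let $\tilde\theta_k$ be the maximum likelihood estimator if it exists, and a fixed point otherwise. Normalize at the true value and let $\bar Z$ be the sample mean of $Z$. By Lemma \ref{lem:sc}(i), the concave function $h\cdot\bar Z-\Lambda(h)$ is negative for $2e^2|\bar Z|<|h|\le1/R$. So if $2e^2|\bar Z|<1/R$, it has a maximizer, of norm at most $2e^2|\bar Z|$. With Lemma \ref{lem:sc}(iii) this gives
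\begin{equation}\label{eq:mle}
\sup_{\theta\in\Theta}\E_\theta\big[H^2(\tilde\theta_k,\theta)\wedge R^{-2}\big]\le Cd/k.
\end{equation}
In $\Wh_k$, let $\theta$ be the true value, $H(\theta,\theta^*)\le n^{-1/2}$ and $s=H(\theta,\theta')\ge2n^{-1/2}$. The normal variable $Y(\sqrt{f_{\theta'}}-\sqrt{f_{\theta^*}})$ has mean at most $-\frac34\sqrt ks^2$ and standard deviation at most $\frac32s$. Thus
\begin{equation}\label{eq:pair}
\PP\big(Y(\sqrt{f_{\theta'}})\ge Y(\sqrt{f_{\theta^*}})\big)\le e^{-ks^2/8}.
\end{equation}
By the \emph{maximizer of $Y$} over a finite set we mean the point $\theta'$ at which $Y(\sqrt{f_{\theta'}})$ is largest. It is almost surely unique.

\begin{lemma}\label{lem:ball}
If $U$ is a ball of radius $r$ and $n-n_1\le k,k'\le n$, then $\Delta(\mo_k(U),\Wh_{k'}(U))\le C\eps_n$.
\end{lemma}

\begin{proof}
Split each experiment into two independent halves, whose sizes differ by at most one. Corresponding halves of the two experiments have sizes $l,l'\in[n/4,n]$ with $|l-l'|\le n_1$.

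Normalize at some $\theta_0\in U$. By Lemma \ref{lem:sc}(ii) and Fact \ref{fact:basic}, the mean in $\Wh_{l'}$ may be replaced by $\sqrt{l'}(2+h\cdot Z)$ at a cost $C\sqrt{nK}|h|^2$. The resulting experiment is equivalent to $\No(\sqrt{l'}h,\Id)$. Passing to $\No(\sqrt lh,\Id)$ costs $Cn_1|h|/\sqrt n\le C\sqrt{dK}|h|$. Note that $2\sqrt{dK}|h|\le\eps_n+\sqrt{nK}|h|^2$. With Lemma \ref{lem:rot} we obtain kernels \emph{based at $\theta_0$}, in both directions between corresponding halves, whose error at $\theta\in U$ is at most
\begin{equation}\label{eq:based}
C\big(\eps_n+\sqrt{nK}\,H^2(\theta,\theta_0)\big).
\end{equation}

Let $F$ be a maximal $n^{-1/2}$-separated subset of $U$. Each half of either experiment has an $F$-valued estimator with $\E H^2\le Cd/n$ on $U$. In the sample, take the point of $F$ nearest to $\tilde\theta_l$ and use \eqref{eq:mle}. In the white noise, take the maximizer over $F$. By \eqref{eq:vol} and \eqref{eq:pair}, for $ns^2\ge Cd$ its error exceeds $s$ with probability at most
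$$\sum_{j\ge0}(C2^js\sqrt n)^de^{-c4^jns^2}\le Ce^{-cns^2}.$$

Now convert the first half by the kernel based at the estimator from the second half. By independence and \eqref{eq:based}, the resulting pair is within $C\eps_n$ of the product of the target first half and the original second half. Then convert the second half by the kernel based at the estimator from the new first half. This costs $C\eps_n$ again. The argument applies in both directions.
\end{proof}

\medskip
Step 4. Compute $\tilde\theta_{n_1}$ from the first $n_1$ observations. Move it by at most $r/2$ to a point of a fixed countable dense subset of $\Theta$, and let $U$ be the ball of radius $r$ around that point. By \eqref{eq:mle}, $U$ misses the true value with probability at most $CdK/n_1\le C\eps_n$. Apply to the remaining observations the kernel from $\mo_{n-n_1}(U)$ to $\Wh_n(U)$ given by Lemma \ref{lem:ball}. This proves $\delta(\mo_n,\Wh_n)\le C\eps_n$. \qed

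\subsection{Proof of the lower bounds in Theorem \ref{teo1}}
Normalize at some point. Let $w_h$ be the density of the white noise law at $h$ with respect to the law at $0$. Let $\Pi$ be any kernel from the sample to the white noise space, and let $q_h$ be the density of the absolutely continuous part of $\Pi P_h^{\otimes n}$ with respect to the same law. Conditioning on the output $y$ of the kernel, we may take
\begin{equation}\label{eq:logconv}
e^{n\Lambda(h)}q_h(y)=q_0(y)\,\E_0\big[e^{h\cdot\sum_iZ_i}\mid y\big].
\end{equation}
For each $y$ this is a log-convex function of $h$. We exploit this in four steps.

\medskip
Step 1. We control the tails of $Z$ in a random direction. Here $\E_0$ integrates over $Z$ only.

\begin{lemma}\label{lem:tails}
Let $b>0$ satisfy $b^2B\le c$, and let $k\sim\No(0,b^2\Id)$. With probability at least $1-Cb^2B$, one has $\pm k\in\Theta$ and $\E_0|Z|^4e^{|k\cdot Z|}\le CB$. Moreover $\E_0|Z|^6\le CB^2$ and $\E_0|Z|^8\le CB^3$.
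\end{lemma}

\begin{proof}
Let $\chi=\I\{b|Z|\le1\}$ and
$$Q_1=\big\|\E_0[\chi\,(k\cdot Z)ZZ^\top]\big\|_{HS}^2,\qquad Q_2=\E_0\big[\chi|Z|^2(k\cdot Z)^2e^{|k\cdot Z|}\big].$$
By Bessel's inequality $\E Q_1\le b^2B$. Also $\E Q_2\le Cb^2B$ and $\E|k|^2\le b^2B$. So with the stated probability $Q_1$, $Q_2$ and $|k|$ are at most $1$. Fix such a $k$ and put $m(t)=\E_0|Z|^4e^{tk\cdot Z}$. If $|t|\le1$ and $tk\in\Theta$, then, since $\Lambda\ge0$,
$$\|\E_{tk}ZZ^\top\|_{op}\le\|\E_0ZZ^\top e^{tk\cdot Z}\|_{op}\le1+\sqrt{Q_1}+Q_2+b^2m(t)\le3+b^2m(t).$$
Suppose that $b^2m\le1$ between $0$ and $t$. On that segment $\Sigma\le4\Id$ and $|\nabla\Lambda|\le2$. Hence $\Lambda(tk)\le2$ and
$$m(t)=e^{\Lambda(tk)}\E_{tk}|Z|^4\le e^2(2B^{1/4}+2)^4\le256e^2B.$$
For small $c$ this gives $b^2m(t)\le1/2$. Now $m$ is continuous while $tk\in\Theta$, and $\Lambda$ is unbounded near the boundary. So $tk\in\Theta$ and $m(t)\le CB$ for all $|t|\le1$, which is the first claim.

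Take $b^2B$ equal to a small constant, so that the event above has probability at least $1/2$. For each $z$, $\PP(|k\cdot z|\ge0.3\,b|z|)\ge3/4$. By Fubini's theorem $\E_0|Z|^4e^{0.3b|Z|}\le CB$, and the moment bounds follow.
\end{proof}

\medskip
Step 2. We prove \eqref{eq:local}. Put $\eta=\sqrt{B/n}$ and $\eta_0=\sqrt{B_{\theta_0}/n}\le\eta$. If no constant $c_*$ works, there is a sequence of families, dimensions, sample sizes, points $\theta_0$, sets $A$ and kernels $\Pi$ along which $\eta^2=o(\eta_0)$ and the error of $\Pi$ on $A$ is $o(\eta_0)$. In particular $\eta\to0$. All limits in this step are along that sequence. We normalize at $\theta_0$.

Let $u\sim\No(0,\Id)$, $h=u/\sqrt n$, $x=h\cdot Z$ and $m_j=\E_0|x|^je^{|x|}$. We have $\PP(|h|>n^{-1/4})\le d/\sqrt n\le\eta$. By Lemma \ref{lem:tails} with $k=4h$, with probability tending to one, $h\in A$ and $\E_0|Z|^4e^{4|x|}\le CB$. On this event the region $|Z|>\sqrt n$ contributes to $m_4$ and $m_6$ at most
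$$C\,\E_0\big[e^{2|x|};|Z|>\sqrt n\big]\le C\Big(\frac{\E_0|Z|^8}{n^4}\Big)^{1/2}\Big(\frac{\E_0|Z|^4e^{4|x|}}{n^2}\Big)^{1/2}\le\frac{CB^2}{n^3}.$$
The contribution of $|Z|\le\sqrt n$ to $m_j$ has expectation at most $C\,\E_0|Z|^j/n^{j/2}$. Thus
\begin{equation}\label{eq:m}
nm_4=O_P(\eta^2),\qquad nm_6=O_P(\eta^4).
\end{equation}

We now expand the white noise likelihood. We use $|h|^4\le m_4$, $|h|^6\le m_6$ and $|\E_0x^3|\le\min\{|h|m_4^{1/2},m_6^{1/2}\}$. When $m_4\le1$, Taylor's formula gives
$$\Lambda(th)=\tfrac12t^2|h|^2+\tfrac16t^3\E_0x^3+O(m_4),\qquad0\le t\le1,$$
and therefore
$$\tfrac12\|\mu_h-\mu_0\|^2=4n(1-e^{-J(0,h)})=\tfrac12|u|^2+\tfrac14n\E_0x^3+O(nm_4).$$
Define $\rho$ by
$$\mu_h-\mu_0=2\sqrt n\big(e^{(x-\Lambda(h))/2}-1\big)=u\cdot Z+\frac{u^\top(ZZ^\top-2\Id)u}{4\sqrt n}+\sqrt n\rho.$$
Then $\rho$ is the sum of the constant $2(e^{-\Lambda(h)/2}-1)+|h|^2/2=O(m_6^{1/2}+m_4)$ and of a function bounded by $C\{|x|^3e^{|x|/2}+\Lambda(h)(|x|+x^2)\}$. Since $\Lambda(h)=O(|h|^2+m_4)$ and $\E_0x=0$, it follows from \eqref{eq:m} that
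\begin{equation}\label{eq:rho}
\|\sqrt n\rho\|=O_P(\eta^2),\qquad\langle\sqrt n\rho,u\cdot Z\rangle=O(nm_4)=O_P(\eta^2).
\end{equation}
We also get $\|\mu_h-\mu_0-u\cdot Z\|=O_P(\eta)$.

Let $\Q$ be the law of $(u,Y)$ when $\tilde Y=Y-\mu_0$ equals $u\cdot Z+W$, with $W$ independent of $u$. Put
$$G=\tilde Y(Z),\qquad\Xi=\tilde Y(ZZ^\top-2\Id),\qquad\tau(u)=\E_0[(u\cdot Z)ZZ^\top],$$
$$F_Y(u)=u\cdot G+\frac{u^\top\Xi u}{4\sqrt n}-\frac{u^\top\tau(u)u}{12\sqrt n}.$$
We have $\ln w_h=\tilde Y(\mu_h-\mu_0)-\frac12\|\mu_h-\mu_0\|^2$. The expansions and \eqref{eq:rho} give
$$\ln w_h(Y)+n\Lambda(h)=F_Y(u)+O_P(\eta^2)\qquad\text{under }\Q.$$
If $Y$ has instead its true mean $\mu_h$, Markov's inequality gives $q_h(Y)/w_h(Y)=1+o_P(\eta_0)$. The two means differ by $o_P(1)$, so this also holds under $\Q$. Therefore
\begin{equation}\label{eq:L}
L_Y(u):=\ln q_h(Y)+n\Lambda(h)=F_Y(u)+o_P(\eta_0)\qquad\text{under }\Q.
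\end{equation}
By \eqref{eq:logconv}, $L_Y$ is convex. To reach a contradiction we find a direction, depending on $Y$, in which $F_Y$ has a negative second difference. For any $v$,
\begin{equation}\label{eq:second}
F_Y(u+v)+F_Y(u-v)-2F_Y(u)=\frac{v^\top(\Xi-\tau(u))v}{2\sqrt n}.
\end{equation}

Under $\Q$, the vector $u'=u-G/2$ has law $\No(0,\frac12\Id)$ and is independent of $Y$. The matrix $\Gamma=\Xi-\tau(G/2)$ is a centered Gaussian function of $Y$, and
$$\Gamma-\tau(u')=\Xi-\tau(u)=W(ZZ^\top-2\Id).$$
The squared Hilbert--Schmidt norm of the right side has expectation $\E_0(|Z|^4-4|Z|^2+4d)=B_{\theta_0}$. By Bessel's inequality, $\E\|\tau(u')\|_{HS}^2\le B_{\theta_0}/2$. Hence $\E\|\Gamma\|_{HS}^2\ge B_{\theta_0}/2$. Let $\Gamma_-\ge0$ be the negative part of $\Gamma$. As $\Gamma$ and $-\Gamma$ have the same law, Fact \ref{fact:PZ} shows that $\|\Gamma_-\|_{HS}^2\ge B_{\theta_0}/8$ with probability at least $1/24$.

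Given $(u,Y)$, draw
$$v\sim\No(0,C_Y),\qquad C_Y=\frac{\Gamma_-}{4\|\Gamma_-\|_{HS}},$$
with $C_Y=0$ if $\Gamma_-=0$. Given $Y$, the form $-v^\top\Gamma v=v^\top\Gamma_-v$ has mean $\|\Gamma_-\|_{HS}/4$. It is at least half its mean with probability at least $1/12$. Given $(Y,v)$, the variable $v^\top\tau(u')v$ is symmetric, so it is nonnegative with probability at least $1/2$. Altogether, \eqref{eq:second} is at most $-\eta_0/50$ with probability at least $1/576$.

On the other hand, given $Y$, each of $u\pm v$ has law $\No(G/2,\frac12\Id+C_Y)$. Its density with respect to $\No(G/2,\frac12\Id)$ has second moment $\det(\Id-4C_Y^2)^{-1/2}\le(3/4)^{-1/2}$. So the laws of $(u\pm v,Y)$ are contiguous to $\Q$, and \eqref{eq:L} holds at $u\pm v$ as well. The convexity of $L_Y$ then bounds \eqref{eq:second} from below by a quantity that is $o_P(\eta_0)$. This contradiction proves \eqref{eq:local}.

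\medskip
Step 3. When the kurtosis is of order $n$ or larger, three points suffice.

\begin{lemma}\label{lem:three}
For each $s>0$ there is $c(s)>0$, depending only on $s$, such that $K>sn$ implies $\delta(\mo_n,\Wh_n)\ge c(s)$. The value $K=\infty$ is allowed.
\end{lemma}

\begin{proof}
Normalize at a point where some $v\cdot Z$ has kurtosis greater than $sn$. By (E1) and (E2), $J(-tv,tv)$ increases continuously from $0$ to $\infty$ on its domain in $t\ge0$. Choose $h=tv$ with $J:=J(-h,h)=1/(2n)$. Then $f_{\pm h}=e^{\pm x-J}$, where $x$ is $h\cdot Z$ plus a constant. Put
$$\gamma=\big\|\mu_0-\tfrac12(\mu_h+\mu_{-h})\big\|=2\sqrt n\,\big\|1-e^{-J/2}\cosh(x/2)\big\|_{L_2(P_0)}.$$
The triangle inequality gives $\gamma\ge2\sqrt n\{1-((1+e^{-J})/2)^{1/2}\}\ge c/\sqrt n$. Hence $y=\cosh(x/2)-1$ satisfies $\E_0y^2\le C\gamma^2/n$. We have
$$x^4\le64y^2,\qquad\cosh x-1\le x^2/2+Cy^2,\qquad\E_0\cosh x-1\ge J,\qquad|\E_0x|\le J,$$
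the last by Jensen's inequality. If $\gamma$ is below a small absolute constant, these give $\mathrm{Var}_0\,x\ge1/(4n)$, and the kurtosis of $x$ is at most $C\gamma^2n$. In all cases, $\gamma\ge c(1\wedge\sqrt s)$.

Let $\Pi$ have error $\delta$. By \eqref{eq:logconv}, $q_0\le e^{1/2}\sqrt{q_hq_{-h}}$. Also $\sqrt{w_hw_{-h}}\le\bar w$, the density of the Gaussian law with mean $\frac12(\mu_h+\mu_{-h})$. By Cauchy--Schwarz, $\|\sqrt{q_hq_{-h}}-\sqrt{w_hw_{-h}}\|_1\le2\sqrt{2\delta}$. So, with $\varphi=\Phi'$,
$$C\sqrt\delta\ge\int(w_0-e^{1/2}\bar w)_+=\int_\R\big(\varphi(t-\gamma)-e^{1/2}\varphi(t)\big)_+dt.$$
The last integral is positive and nondecreasing in $\gamma>0$.
\end{proof}

\medskip
Step 4. By Lemma \ref{lem:three} we may assume $\sqrt{K/n}\le c_*/4$. Let $B^{(j)}$ be the supremum over $\Theta$ of Mardia's kurtosis of $(T_1,\dots,T_j)$, with $B^{(0)}=0$. Gram--Schmidt orthogonalization and Minkowski's inequality give $\sqrt{B^{(j)}}\le\sqrt{B^{(j-1)}}+\sqrt K$. Take the largest $j\le d$ with $\sqrt{B^{(j)}/n}\le c_*/2$. Then $j\ge1$, and either $B^{(j)}=B$ or $\sqrt{B^{(j)}/n}\ge c_*/4$.

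Choose $\theta_0$ at which the kurtosis of $(T_1,\dots,T_j)$ is at least $B^{(j)}/4$. Freeze the last $d-j$ coordinates of $\theta$ at those of $\theta_0$. This subfamily satisfies (E1), (E2) and the hypothesis of \eqref{eq:local}. Hence
$$\delta(\mo_n,\Wh_n)\ge\tfrac12c_*\sqrt{B^{(j)}/n}\ge c\min\{1,\sqrt{B/n}\},$$
which completes the proof. \qed

\subsection{Proof of Theorem \ref{teo2}}
By Theorem \ref{teo1}, it is enough to study $\delta(\Wh_n(A),\mo_n(A))$. We may assume that $\eps_n\ln n$ is below a small absolute constant in (i), and that $\eps_n$ is in (ii). We keep the notation $R$, $r$, $n_1$.

\medskip
Step 1. We claim that, if $n^{-1/2}\le r$ and $F$ is $n^{-1/2}$-separated, then for all $\theta\in\Theta$ and $x>0$,
\begin{equation}\label{eq:count}
\#\{\theta'\in F:J(\theta,\theta')\le x\}\le\exp\big\{Cd\ln(2+nx)+CdKx\big\}.
\end{equation}
For $x\le r^2/2$ this follows from \eqref{eq:vol}, as $H^2\le2J$.

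For larger $x$, let $h=\theta'-\theta\neq0$ and $\sigma(t)=|h|_{\theta+th}$. Walk from $\theta$ to the midpoint along $t_0=0$, $t_{j+1}=t_j+r'/\sigma(t_j)$, stopping at $t=1/2$. Here $r'=cr\le r$ is so small that each step has Hellinger length at most $r$. By \eqref{eq:lip}, the integral of $\sigma$ over a full step is at least $r'/2$. For $t\ge t_1$ we also have $1/\sigma(t)\le t_1/r'+Rt/2\le2t/r'$. So each full step inside $[t_1,1/2]$ contributes at least $r'^2/8$ to \eqref{eq:J}. The same holds from the other end. Thus $\theta'$ is reached in at most $C(1+Kx)$ steps.

By \eqref{eq:vol}, a ball of radius $2r$ is covered by $C^d$ balls of radius $r$. By induction, the points reached from $\theta$ in $k$ steps of length at most $r$ lie in $C^{dk}$ such balls. Each contains at most $(Cr\sqrt n)^d$ points of $F$. This proves \eqref{eq:count}.

\medskip
Step 2. We locate the parameter in the white noise. For the upper bounds we may assume $N_n(A)<\infty$. Let $F\subset A$ be $n^{-1/2}$-separated with $N_n(A)$ points, and let $\hat\theta$ be the maximizer of $Y$ over $F$. Let $\theta\in A$ be the true value, and choose $\theta^*\in F$ within $n^{-1/2}$ of it. Put $\ell=\max\{\ln N_n(A),n\}$. Take $x_0=\ln n$ for (i) and $x_0=3$ for (ii). In both cases $dKx_0/n$ is small. We show that
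\begin{equation}\label{eq:p}
p:=\PP\big(H(\hat\theta,\theta)>r/4\big)\le\Phi\Big(\frac{\ell-2n}{2\sqrt n}+2\sqrt ne^{-x_0}+\frac1{\sqrt n}\Big)+C\eps_n.
\end{equation}

First consider the points $\theta'\in F$ with $H(\theta,\theta')>r/4$ and $J(\theta,\theta')\le x_0$. Group them in shells $x<J\le2x$, where $x=2^jr^2/32<x_0$ and $j\ge0$. By \eqref{eq:pair} and \eqref{eq:count}, $\hat\theta$ lies in a given shell with probability at most
$$\exp\big\{Cd\ln(2+nx)+CdKx-cn(x\wedge1)\big\}.$$
The last term dominates. Indeed $dKx\le(dKx_0/n)\,n(x\wedge1)$, while $d\le C\eps_n\sqrt{n(x\wedge1)}$ and $x\le n$. The sum over the shells is at most $Ce^{-cn/K}+Ce^{-cn}\ln n\le C\eps_n$.

For the points with $J(\theta,\theta')>x_0$, the mean of $Y(\sqrt{f_{\theta'}})$ is at most $2\sqrt ne^{-x_0}$. Their noise terms are all at most $\sqrt{2\ell}$, except with probability at most $e^\ell\Phi(-\sqrt{2\ell})\le n^{-1/2}$. The variable $Y(\sqrt{f_{\theta^*}})$ has variance one and mean at least $2\sqrt n-n^{-1/2}$. By concavity, $\sqrt{2\ell}-2\sqrt n\le(\ell-2n)/(2\sqrt n)$. This gives \eqref{eq:p}.

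\medskip
Step 3. We construct the kernel. The estimator $\hat\theta$ uses all the data, so we need a device to restore independence. Split $Y$ into independent observations $Y'$ and $Y''$ of sizes $n_1$ and $n-n_1$. Let $\theta_1$ be the maximizer of $Y'$ over the points of $F$ within $r/2$ of $\hat\theta$. Let $U$ be the ball of radius $r$ around $\theta_1$. Apply to $Y''$ the kernel from $\Wh_{n-n_1}(U)$ to $\mo_n(U)$ of Lemma \ref{lem:ball}.

For the analysis, let $\theta_1^\circ$ be the maximizer of $Y'$ over the points of $F$ within $r$ of the true value. It is independent of $Y''$, so the same procedure with $\theta_1^\circ$ in place of $\theta_1$ has error at most $C\eps_n$. If $\hat\theta$ and $\theta_1^\circ$ are both within $r/4$ of $\theta$, then $\theta_1=\theta_1^\circ$. Put $q=\sqrt{n/(dK)}=\sqrt d/\eps_n$. By \eqref{eq:vol} and \eqref{eq:pair},
$$\PP\big(H(\theta_1^\circ,\theta)>r/4\big)\le(Cr\sqrt n)^de^{-cn_1r^2}\le(Cq^2e^{-cq})^d\le C\eps_n.$$
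The error of our kernel is therefore at most $p+C\eps_n$. By \eqref{eq:p}, this proves (ii) and the upper bound in (i).

\medskip
Step 4. We prove the lower bounds. Take an $n^{-1/2}$-separated subset of $A$ with $N<\infty$ points. By \eqref{eq:vol} it has an $r$-separated subset with $N'\ge N(Cr\sqrt n)^{-d}$ points. By \eqref{eq:mle}, the sample identifies a point of this subset with error probability at most $CdK/n$. Fact \ref{fact:basic} and Fact \ref{fact:conv} with $t=N'/\sqrt n$ give
$$\delta(\Wh_n(A),\mo_n(A))\ge\Phi\Big(\frac{\ln N-Cd\ln n-2n}{2\sqrt n}\Big)-\frac1{\sqrt n}-\frac{CdK}n.$$
Taking the supremum over $N$ completes the proof of (i).

If $A$ is not totally bounded, it contains an infinite $m^{-1/2}$-separated set for some large $m$. Let $s>0$. By \eqref{eq:count} we can extract a sequence $(\theta_j)_{j\ge1}$ whose affinities satisfy $e^{-J(\theta_i,\theta_j)}\le s2^{-i-j}$ for $i\ne j$. Since $P_{\theta_i}(f_{\theta_j}\ge f_{\theta_i})\le e^{-J(\theta_i,\theta_j)}$, one observation identifies a point among the first $N$ with error probability at most $s$. In $\Wh_n$ the average probability of success tends to zero as $N\to\infty$, by Fact \ref{fact:conv} with $t=\sqrt N$. So the deficiency is $1$.

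Finally, fix $v\ne0$ and $\theta_1\in\Theta$, and set $\theta_{j+1}=\theta_j+v/(R|v|_{\theta_j})$. By Lemma \ref{lem:sc} these points stay in $\Theta$ and are at mutual distances at least $c/R$. Thus $\Theta$ is not totally bounded. \qed

\subsection{Proofs of the corollaries}
Corollary \ref{cor:dich} follows from the two theorems, \eqref{eq:BK} and the last assertion of Lemma \ref{lem:sc}.

\begin{proof}[Proof of Corollary \ref{cor:dim}]
(i) Every $P_\theta$ is log-concave. By Fact \ref{fact:lc}, $\Theta$ is open and $K\le C$. Hence $B_\theta\asymp d^2$ for all $\theta$, and we apply Theorems \ref{teo1} and \ref{teo2}(ii).

(ii) Let $g$ be the density of $\sqrt{2V}G$, where $G\sim\No(0,\Id)$ and $V$ is an independent Gamma variable with shape $1/k$ and scale one. Then $\Theta$ is the open unit ball and $\Lambda(\theta)=-k^{-1}\ln(1-|\theta|^2)$. Along a line, $\Lambda$ equals $-k^{-1}\{\ln(t-t_-)+\ln(t_+-t)\}$ plus a constant. So $S\le2\sqrt k$ and $K\le Ck$. At $\theta=0$ we have $B_0=d(d+2)(1+k)$. By \eqref{eq:BK}, $K\asymp k$ and $B\asymp d^2K$.
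\end{proof}

In the remaining proofs constants may depend on $g$.

\begin{proof}[Proof of Corollary \ref{cor:weights}]
(i) We must decide when $K<\infty$. The kurtosis is continuous in $\theta$, so only the limits $\theta\to\pm\infty$ matter. The two are analogous, and we treat $\theta=1/s\to+\infty$. Splitting into dyadic intervals and using the doubling condition,
$$e^{\Lambda(1/s)}\asymp V_0(s),\qquad\E_{1/s}\,x^4\le Cs^4.$$
If $V_0(\lambda s)\ge2V_0(s)$, then $[0,s/2]$ and $(s,\lambda s]$ both have $P_{1/s}$-probability at least $c$. Thus
\begin{equation}\label{eq:var}
\Lambda''(1/s)\asymp s^2,
\end{equation}
and the kurtosis is bounded. Conversely, let $K<\infty$. By \eqref{eq:lip}, $\Lambda''(\theta)\ge c/\theta^2$ for $\theta\ge1$. As $\Lambda'\le0$, integration over $[\theta,\infty)$ gives $\Lambda'(\theta)\le-c/\theta$. A second integration gives $V_0(\lambda s)\ge c\lambda^cV_0(s)$ whenever $\lambda>1$ and $\lambda s\le1$. It remains to take $\lambda$ large.

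(ii) Let $x_0<x_1$ be the extreme points of the support of $\nu_0$, and let $0<p<1$. Consider the tilt by $tx^2+s_tx$, with $s_t$ chosen so that the mean of $x$ is $x_0+p(x_1-x_0)$. Fix a small $b>0$. On $[x_0+b,x_1-b]$ the convex exponent is largest at an endpoint, say the right one. Beyond that endpoint its slope is at least $t(x_1-x_0-2b)$. Since $\nu_0([x_1-b/2,x_1])>0$, the probability of $[x_0+b,x_1-b]$ tends to zero as $t\to\infty$. So the law of $x$ tends to a two-point law with weights $1-p$ and $p$. Its kurtosis is unbounded as $p\to0$, whence $K=\infty$, and Theorem \ref{teo1} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gamma}]
The preceding proof shows that the full family, with $\Theta=\R$, has $K<\infty$. By \eqref{eq:var}, $\Lambda''(\theta)\asymp(1+\theta)^{-2}$ for $\theta\ge0$. Lemma \ref{lem:sc}(iii) then gives
$$H(\theta,\theta')\asymp1\wedge\Big|\ln\frac{1+\theta'}{1+\theta}\Big|,\qquad\theta,\theta'\ge0.$$
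Hence $(0,\infty)$ is not totally bounded, and $N_n((0,\theta_n])\asymp\sqrt n\ln\theta_n$ for large $n$. All claims follow from Theorem \ref{teo2} and from \eqref{eq:local} with $\theta_0=1$.
\end{proof}

\appendix
\section{Background}
For experiments $\mathscr E=\{P_\theta\}$ and $\mathscr F=\{Q_\theta\}$ with the same parameter set,
$$\delta(\mathscr E,\mathscr F)=\inf_\Pi\sup_\theta\|\Pi P_\theta-Q_\theta\|_{TV},\qquad\Delta(\mathscr E,\mathscr F)=\max\{\delta(\mathscr E,\mathscr F),\delta(\mathscr F,\mathscr E)\}.$$
The total variation distance is half the $L_1$ distance, so $\Delta\le1$. Our experiments are dominated and can be realized on standard Borel spaces, so the infimum may be taken over Markov kernels. We refer to \cite{LC86} for this and for the next statement.

\begin{fact}\label{fact:basic}
Passing to a sufficient statistic gives an equivalent experiment. In particular $\Wh_{k+k'}$ is equivalent to the product of $\Wh_k$ and $\Wh_{k'}$. For losses with values in $[0,1]$, a Bayes risk in $\mathscr E$ exceeds the corresponding one in $\mathscr F$ by at most $\delta(\mathscr E,\mathscr F)$. Two Gaussian shifts with identity covariance and means $\mu,\mu'$ are at total variation distance at most $\|\mu-\mu'\|$.
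\end{fact}

\begin{fact}\label{fact:conv}
In $\Wh_n$, any rule for choosing among $N$ parameter values has average error probability at least $\Phi((\ln t-2n)/(2\sqrt n))-t/N$, for every $t>0$.
\end{fact}
\begin{proof}
Let $L_j$ be the density of the $j$th law with respect to pure noise. Under the $j$th law, $\ln L_j\sim\No(2n,4n)$. The probability of correctly choosing $j$ is at most $\PP_j(L_j>t)$ plus $t$ times the probability of choosing $j$ under pure noise. Average over $j$.
\end{proof}

\begin{fact}\label{fact:PZ}
If $Q$ is a nonnegative quadratic form in a centered Gaussian vector, then $\E Q^2\le3(\E Q)^2$. By the Paley--Zygmund inequality, $\PP(Q\ge\frac12\E Q)\ge1/12$.
\end{fact}

\begin{fact}[See \cite{Bo74}]\label{fact:lc}
Linear images of log-concave laws are log-concave. A real log-concave variable $X$ with mean zero and variance one satisfies $\E e^{c|X|}\le C$.
\end{fact}

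\end{document}
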